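# Special matrices and multiple objectives: a TSP dichotomy for convex classes closed under deleting and duplicating nodes

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which special cases of the traveling salesperson problem remain easy under several sum objectives. We treat all classes of distance matrices, symmetric or not, that are convex cones closed under deleting and duplicating nodes. If such a class lies in one of nine maximal classes, then at most $n/2$ tours, independent of the data, give all nondominated points for any number of objectives. Otherwise, two objectives can give exponentially many nondominated points, and meeting a bound on each objective is NP-hard. If the class is also pyramidally solvable, then either one fixed tour is always optimal, or it is NP-hard to tell two nondominated points from three. Hence, unless P = NP, the nondominated points for two Monge, two Demidenko or two Van der Veen matrices cannot be listed in output-polynomial time. We also show that the gap between $n/2$ and exponential disappears if closure under duplication is dropped.

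**Keywords** Multiple objectives · TSP · Dichotomy · Pyramidal tour · Polynomially solvable

## 1 Introduction

A *tour* $\varphi$ is a cyclic permutation of the nodes $1,\dots,n$. Its length under a distance matrix $d$ is $d(\varphi)=\sum_i d[i,\varphi(i)]$, and the traveling salesperson problem (TSP) asks for a shortest tour. In the multiobjective problem $p$-$\Sigma$ TSP there are $p$ matrices, and each tour gives a point $(d_1(\varphi),\dots,d_p(\varphi))$. Such a point is *nondominated* if no other such point is at most as large in every coordinate.

Linear inequalities on the distances can make the TSP easy. Supnick (1957) and Kalmanson (1975) found conditions under which a fixed tour is optimal, and they also treated maximization. Deineko et al. (1998) showed that the Kalmanson conditions characterize the symmetric matrices with a master tour. For Monge, Demidenko and Van der Veen matrices, some optimal tour is *pyramidal*: it ascends from $1$ to $n$ and then descends. A shortest pyramidal tour can be found in $O(n^2)$ time (Gilmore et al. 1985; Van der Veen 1994). Burkard et al. (1998) survey these cases, and Deineko et al. (2014) classify the symmetric four-point conditions for one objective.

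Özpeynirci and Köksalan (2010) brought multiple objectives into this theory. They observed that the known pyramidal classes are convex and that their tour improvement proofs serve all objectives at once. This gave them a pseudo-polynomial algorithm for finding a nondominated point. They left open the complexity of finding all nondominated points, and they asked about other solvable cases. Many biobjective problems are NP-hard and have exponentially many nondominated points (Serafini 1987; Ehrgott 2005), while few tractable cases are known (Figueira et al. 2017). Bökler et al. (2017) showed that the biobjective shortest path problem has no *output-polynomial* algorithm, that is, none polynomial in the sizes of the input and the output, unless P = NP.

In this paper we classify all *regular* classes, meaning convex cones of matrices that are closed under deleting and duplicating nodes. Their defining conditions may involve any number of nodes and arbitrary coefficients. Our main result is that there are exactly nine maximal tractable regular classes and that every regular class outside them is hard with two objectives (Theorems 1 and 3). For pyramidally solvable regular classes we also settle the enumeration question (Theorem 2). To our knowledge, no such classification was known for the multiobjective TSP. We consider only sum objectives, and all matrices of an instance use the same node numbering.

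Section 2 defines regular classes and Sect. 3 presents the tractable ones. Section 4 treats pyramidally solvable classes, and Sect. 5 completes the classification. Section 6 shows that duplication is needed. We conclude in Sect. 7.

## 2 Regular classes

Matrices have rational entries of either sign, so maximization is included. We take all diagonals to be zero. Nothing is lost, because subtracting $(d[i,i]+d[j,j])/2$ from each $d[i,j]$ shifts all tour lengths equally and commutes with the operations below.

For a $k\times k$ matrix $d$ and a nondecreasing map $f:\{1,\dots,n\}\to\{1,\dots,k\}$, put $d^f[i,j]=d[f(i),f(j)]$. This deletes some nodes and replaces others by consecutive copies. Let $\mathbf D$ be a nonempty class of square matrices, and let $\mathbf D_n$ be its $n\times n$ members. We call $\mathbf D$ *regular* if

- each $\mathbf D_n$ is closed under nonnegative rational combinations, and
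- $d\in\mathbf D$ implies $d^f\in\mathbf D$ for every nondecreasing $f$.

Any system of homogeneous linear inequalities, imposed on all tuples $i_1\le\dots\le i_k$, defines a regular class. We write $-\mathbf D$ and $\mathbf D^T$ for the negated and the transposed class. Let $\mathbf D_{\rm PYR}$ consist of all matrices that have an optimal pyramidal tour.

*Gap* $a$ lies between nodes $a$ and $a+1$. For a tour, let $X_a\ge1$ be the number of arcs from $\{1,\dots,a\}$ to $\{a+1,\dots,n\}$. The tour is pyramidal exactly when all $X_a$ equal $1$. For gaps $a<b$, let $U_{ab}$ count the arcs from $\{1,\dots,a\}$ to $\{b+1,\dots,n\}$, and let $V_{ab}$ count the arcs in the opposite direction.

As in the theory of Monge matrices (Burkard et al. 1996), the *density* of $d$ is
$$\Delta(a,b)=d[a,b+1]+d[a+1,b]-d[a,b]-d[a+1,b+1].$$
The Monge matrices are those with $\Delta\ge0$. Two matrices are *equivalent* if they have the same density. They then differ by a matrix of the form $r_j-r_i$, so they have the same tour lengths and the same *round trips* $d[i,j]+d[j,i]$.

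The 0/1 matrices that count $X_a$, $U_{ab}$ and $V_{ab}$ have density $1$ at $(a,a)$, $(a,b)$ and $(b,a)$, respectively, and density $0$ elsewhere. Therefore
$$d(\varphi)=\sum_a\Delta(a,a)X_a+\sum_{a<b}\bigl(\Delta(a,b)U_{ab}+\Delta(b,a)V_{ab}\bigr).\tag{1}$$

For a matrix $e$ and nodes $i\le j\le k\le l$, put
$$A=e[i,j]+e[k,l],\qquad B=e[i,k]+e[j,l],\qquad C=e[i,l]+e[j,k].$$
Telescoping the density of $e$ gives
$$e[i,j]+e[j,i]=\sum_{i\le a,b<j}\Delta(a,b),\qquad C-B=\sum_{i\le a<j,\ k\le b<l}\Delta(a,b).\tag{2}$$

To *spread* a $k\times k$ matrix $g$ over gaps $a_1<\dots<a_{k-1}$ is to form $g^f$, where $f$ rises by one at each of these gaps. The density of $g^f$ at $(a_s,a_t)$ is that of $g$ at $(s,t)$, and it vanishes elsewhere.

For a regular class, let $K$ be the set of all pairs $(\Delta(a,b),\Delta(b,a))$ with $a<b$ that occur in its matrices. Taking $f=(a,a+1,b,b+1)$ shows that each pair occurs as $(\Delta(1,3),\Delta(3,1))$ in $\mathbf D_4$. Thus $K$ is a convex cone in $\mathbb Q^2$.

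Let $K_3\subseteq K$ consist of the pairs that occur in $\mathbf D_3$. The submatrix on nodes $i\le j\le k$ has the pair
$$\bigl(d[i,k]-d[i,j]-d[j,k],\ \ d[k,i]-d[k,j]-d[j,i]\bigr).\tag{3}$$
Applying (3) to nodes $1,3,4$ and $2,3,4$ of a $4\times4$ matrix shows that every pair in $K$ is a difference of two pairs in $K_3$.

## 3 The multiobjective TSP

We define five regular classes. Inequalities are imposed for all $i\le j\le k\le l$.

- $\mathbf D_{\rm ASC}$: the ascending tour $(1,2,\dots,n)$ is optimal for every $d^f$.
- $\mathbf D_{\rm SUP}$ (Supnick): $\Delta$ is symmetric and nonnegative.
- $\mathbf D_{\rm KAL}$ (Kalmanson): $d$ is equivalent to a symmetric $e$ with $B\ge A$ and $B\ge C$.
- $\mathbf D_{\rm SPI}$ (spiral): $\Delta(a,b)\le0$ for $a\le b$, and $\Delta(a,b)=0$ for $a>b$.
- $\mathbf D_{\rm SHF}$ (shift): $d$ is equivalent to $-e$, where $e$ vanishes below the diagonal, $B\ge C$ and $e[i,l]\ge e[j,k]$.

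By (2), a symmetric matrix lies in $\mathbf D_{\rm SUP}$ exactly when $A\le B\le C$. The *nine classes* are
$$\mathbf D_{\rm ASC},\quad \mathbf D_{\rm ASC}^T,\quad \mathbf D_{\rm SUP},\quad -\mathbf D_{\rm SUP},\quad -\mathbf D_{\rm KAL},\quad \mathbf D_{\rm SPI},\quad \mathbf D_{\rm SPI}^T,\quad \mathbf D_{\rm SHF},\quad \mathbf D_{\rm SHF}^T.$$

The tours below for $\pm\mathbf D_{\rm SUP}$ and $-\mathbf D_{\rm KAL}$ go back to Supnick and Kalmanson. The spiral and shift classes consist, up to equivalence, of triangular matrices, for which Lawler (1971) solved the single-objective problem. We have not seen these two subclasses singled out before.

**Theorem 1** *For each of the nine classes and each $n\ge3$, there is an explicit list of at most $n/2$ tours with the following property. For every tour $\varphi$, some tour on the list is at least as short as $\varphi$ under all matrices of the class. Hence $p$-$\Sigma$ TSP on the class has at most $n/2$ nondominated points, and they can be found in time polynomial in the input size, even if $p$ is part of the input.*

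*Proof* Transposition reverses tours, and $\mathbf D_{\rm ASC}$ needs no argument. Four classes remain besides $-\mathbf D_{\rm KAL}$ and their transposes are covered with them, so we treat $\mathbf D_{\rm SUP}$, $-\mathbf D_{\rm SUP}$, $-\mathbf D_{\rm KAL}$, $\mathbf D_{\rm SPI}$ and $\mathbf D_{\rm SHF}$ in turn.

*The class $\mathbf D_{\rm SUP}$.* The tour $(1,3,5,\dots,6,4,2)$ has $X_a=1$ and $U_{a,a+1}+V_{a,a+1}=1$. It has $U_{ab}+V_{ab}=0$ for $b\ge a+2$. All these values are minimal, since a tour stays connected when node $a+1$ is removed. By (1), the tour is optimal.

*The class $-\mathbf D_{\rm SUP}$.* By (1), it suffices to maximize, for all $a+c\le n$, the number of edges between the first $a$ and the last $c$ nodes. This number is at most $2\min(a,c)$. It is at most $2a-1$ if $a=c<n/2$. Write $i'=n+1-i$. All bounds are attained by the tour with the edge $\{1,1'\}$, the edges $\{i,(i+1)'\}$ and $\{i+1,i'\}$ for $i<n/2$, and the edge $\{n/2,(n/2)'\}$ if $n$ is even.

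*The class $-\mathbf D_{\rm KAL}$.* Let $\delta_I$ count the edges with exactly one end in $I$. We use the circular decomposition (Chepoi and Fichet 1998)
$$e(\varphi)=\sum_{0\le a<b<n}w_{ab}\,\delta_{\{a+1,\dots,b\}},\qquad 2w_{ab}=e[a,b]+e[a+1,b+1]-e[a,b+1]-e[a+1,b],\tag{4}$$
where index $0$ means $n$. It follows by telescoping. Each $2w_{ab}$ has the form $B-C$ or $B-A$ and is therefore nonnegative. So we want to maximize $\delta_I$ for all cyclic intervals $I$ with $|I|\le n/2$.

If $n=2h+1$, the tour $i\mapsto i+h \pmod n$ attains the bound $2|I|$ for all of them.

Let $n=2h$, and call $I$ a *half* if $|I|=h$. A tour attains $\delta_I=2h$ for at most one complementary pair of halves, and it has $\delta_I\le 2h-2$ for the others. Consider the tour with edges $\{1,h+1\}$, $\{h,2h\}$ and, for $i<h$, $\{i,h+i+1\}$ and $\{i+1,h+i\}$. It attains $2h$ for $\{1,\dots,h\}$. The ends of each edge are at cyclic distance at least $h-1$. So the tour attains $2h-2$ for the other pairs of halves and $2|I|$ for shorter intervals. Its first $h$ rotations form the list.

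*The class $\mathbf D_{\rm SPI}$.* The tour $(1,n,2,n-1,\dots)$ attains both $X_a=\min(a,n-a)$ and $U_{ab}=\min(a,n-b)$, which are the largest possible values.

*The class $\mathbf D_{\rm SHF}$.* Here $e\ge0$, and we maximize the sum of $e$ over the ascending arcs. Take the ascending arcs of $\varphi$, and add a loop at every node that they miss. This gives $t$ pairs with distinct tails and distinct heads, where $n/2\le t\le n-1$.

If two pairs $(i,l)$ and $(j,k)$ have $i<j\le k<l$, replace them by $(i,k)$ and $(j,l)$. Since $B\ge C$, the sum does not decrease. Each exchange reduces the number of inversions, so eventually the $s$th smallest tail is paired with the $s$th smallest head. This tail is at least $s$ and this head is at most $s+r$, where $r=n-t$. Thus
$$e(\varphi)\le\sum_{s=1}^{n-r}e[s,s+r].$$
The tour that visits the residue classes modulo $r$ one after another, each in ascending order, contains all arcs $(s,s+r)$. These tours, for $1\le r\le n/2$, form the list. □

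The bound is attained for $n=2h$. In (4), give the $t$th pair of halves weight $t$ in one objective and weight $h-t$ in the other. Then all $h$ listed tours give different nondominated points.

**Remark 1** None of the nine classes contains another. Each of the first three has a positive round trip and no negative one, and the reverse holds for the last six. The cones $K$ of the last six are the rays through $(-1,-1)$, $(1,1)$, $(-1,0)$, $(0,-1)$, $(1,0)$ and $(0,1)$. The $3\times3$ matrix with ones below the diagonal and zeros elsewhere lies only in $\mathbf D_{\rm ASC}$, and its transpose only in $\mathbf D_{\rm ASC}^T$. The matrix $g_0$ whose only nonzero entries are $g_0[1,3]=g_0[3,1]=1$ lies only in $\mathbf D_{\rm SUP}$; to exclude the first two classes, duplicate node $2$.

## 4 The biobjective TSP on pyramidal classes

We call a class *hard* if both of the following hold.

- For every $m$, some instance of 2-$\Sigma$ TSP on the class has $O(m)$ nodes and at least $2^m$ nondominated points.
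- Given two matrices of the class and two bounds, it is NP-hard to decide whether some tour meets both bounds.

Fix a regular class $\mathbf D$. A *face* is the set of optimal tours of some matrix in $\mathbf D$. A function is *available* on a face $F$ if it agrees on $F$, up to an additive constant, with the tour length under some matrix in $\mathbf D$. The terminology is inspired by expressibility arguments for valued constraint problems (Thapper and Živný 2016). We use three facts.

1. Nonnegative combinations of available functions are available.
2. The minimizers in $F$ of an available function form a face. To see this, add a large multiple of the matrix that defines $F$.
3. If $\psi_1,\psi_2$ are available on $F$, there is an instance whose objectives equal $\psi_1,\psi_2$ on $F$, up to constants, and in which every tour outside $F$ is dominated by every tour in $F$. The same addition proves this.

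Spreading a $2\times2$ submatrix shows that all $X_a$ are available if $\mathbf D$ has a positive round trip. Likewise, all $-X_a$ are available if it has a negative one.

Each construction below starts from finitely many fixed matrices of $\mathbf D$ and uses fact 2 a bounded number of times. Its coefficients have polynomially many bits, and it exhibits a tour in the final face. So the matrices and the additive constants can be computed in polynomial time.

We say that $\mathbf D$ *has switches* if there are integers $c\ge\theta\ge1$ such that, for every $m$, we can construct a face $F$ on $O(m)$ nodes and functions $x_1,\dots,x_m$ on $F$ with these properties:

- their values lie in $\{0\}\cup\{\theta,\theta+1,\dots,c\}$;
- all $\pm x_t$ are available;
- the vector $(x_1,\dots,x_m)$ attains every value in $\{0,\theta\}^m$.

Unless stated otherwise, $\theta=1$.

**Lemma 1** *A regular class that has switches is hard.*

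*Proof* For any integer combination $\psi$ of the $x_t$, fact 3 gives an instance with objectives $(\psi,-\psi)$ on $F$. Each value of $\psi$ gives a nondominated point. The choice $\psi=\sum 2^tx_t$ gives at least $2^m$ points.

The subset sum problem asks whether some of the positive integers $a_1,\dots,a_m$ add up to $T$. It is NP-complete (Garey and Johnson 1979). Take $2m$ switches, let $M=2c+1$, and put
$$\psi=\sum_{t=1}^m M^{t-1}(x_t+x_{m+t})+M^m\sum_{t=1}^m a_tx_t,\qquad \psi^*=\theta\Bigl(\sum_{t=1}^m M^{t-1}+M^mT\Bigr).$$
Compare digits in base $M$. We have $\psi=\psi^*$ exactly when $x_t+x_{m+t}=\theta$ for all $t$ and $\sum a_tx_t=\theta T$. The first condition forces $x_t\in\{0,\theta\}$. So the bounds $(\psi^*,-\psi^*)$ can be met exactly when the subset sum instance is solvable. □

Pyramidal classes provide more than switches.

**Lemma 2** *Let $\mathbf D\subseteq\mathbf D_{\rm PYR}$ be regular and not contained in any of $\mathbf D_{\rm ASC}$, $\mathbf D_{\rm ASC}^T$, $\mathbf D_{\rm SUP}$. Then there is a sign $\varepsilon\in\{1,-1\}$ with the following property. For every $N$ we can construct a face on $O(N)$ nodes and functions $y_1,\dots,y_N$ on it, whose vector has range $\{0,1\}^N$, such that all $\pm y_t$ and all $\varepsilon\max(y_s,\dots,y_t)$, $s\le t$, are available.*

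*Proof* No round trip is negative, since on four nodes no pyramidal tour minimizes $-X_2$.

Suppose all round trips are zero. Since $\mathbf D\not\subseteq\mathbf D_{\rm SUP}$, the set $K_3$ contains a pair $(u,-u)$ with $u\ne0$. Then $u(U_{24}-V_{24})$ is available on six nodes. The tour $(1,5,3,2,6,4)$ and its reverse give it the values $\pm2u$, whereas pyramidal tours give it absolute value at most $|u|$. This contradicts $\mathbf D\subseteq\mathbf D_{\rm PYR}$.

So some round trip is positive, and the pyramidal tours form a face. For $1<i<n$, let $z_i=1$ if $i$ lies on the ascending part of the tour, and $z_i=0$ otherwise. The vector $z$ is arbitrary. We have $U_{ab}=1$ exactly when $z\equiv0$ on $\{a+1,\dots,b\}$, and $V_{ab}=1$ exactly when $z\equiv1$ there. For $(u,v)\in K_3$ and an interval $I\subseteq\{2,\dots,n-1\}$, spreading therefore makes
$$u\,[z\equiv0\text{ on }I]+v\,[z\equiv1\text{ on }I]\tag{5}$$
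available. Here brackets denote indicators.

*Case 1: $u=v$ for all pairs in $K_3$.* The same then holds in $K$, so all densities are symmetric. Their diagonal entries are round trips and are nonnegative. Since $\mathbf D\not\subseteq\mathbf D_{\rm SUP}$, the cone $K$ contains a negative pair. It also contains a positive pair. Otherwise, by (1), the ascending tour would always be a shortest pyramidal tour, and $\mathbf D\subseteq\mathbf D_{\rm ASC}$.

Take $n=N+3$ and $y_t=[z_{t+1}\ne z_{t+2}]$. Spread a $4\times4$ matrix over gaps $t,t+1,t+2$. Since $U_{a,a+1}+V_{a,a+1}=1$, the resulting length is $\Delta(1,3)(1-y_t)$ plus a constant. So $\pm y_t$ are available. Also $K_3$ contains a pair $(u,u)\neq(0,0)$. For $I=\{s+1,\dots,t+2\}$, the function (5) equals $u(1-\max(y_s,\dots,y_t))$.

*Case 2: $u\ne v$ for some pair in $K_3$.* The lemma is invariant under transposition, which exchanges $u$ and $v$. So we may assume that some pair has $v>u$.

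We may also assume that some pair has $u\ne0$. Indeed, suppose all pairs have $u=0$. If all had $v\ge0$, then by (3), moving a node to the descending part would never lengthen a pyramidal tour. This would give $\mathbf D\subseteq\mathbf D_{\rm ASC}^T$. So some pair is $(0,v)$ with $v<0$, and after transposition this pair meets both requirements.

By (5) with $I=\{i\}$, each $z_i$ is available. Choose $g\in\mathbf D_k$ for which the descending tour is not optimal. For $S\subseteq\{2,\dots,k-1\}$, let $g(S)$ be the length of the pyramidal tour in which $z$ is the indicator of $S$. Choose $S$ minimal under inclusion with $g(S)<g(\emptyset)$. Put $\eta=(g(\emptyset)-g(S))/|S|$. Among the subsets $S'$ of $S$, only $\emptyset$ and $S$ minimize $g(S')+\eta|S'|$.

Between nodes $1$ and $n$, place $N$ windows of $k-2$ nodes, each followed by one separator node. Let $f_t$ map window $t$ onto $2,\dots,k-1$, all earlier nodes to $1$, and all later nodes to $k$. Let $S_t$ be the copy of $S$ in window $t$.

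First pass to the face on which $z_i=0$ outside the sets $S_t$. Then minimize
$$\sum_t\Bigl(g^{f_t}(\varphi)+\eta\sum_{i\in S_t}z_i\Bigr).$$
On the resulting face, $z$ takes a constant value $y_t$ on each $S_t$, and these values are arbitrary. The function $y_t$ is some $z_i$, and $g^{f_t}(\varphi)=g(\emptyset)-\eta|S|y_t$. So $\pm y_t$ are available.

Finally, let $I$ consist of windows $s,\dots,t$ and their separators. Since $z$ vanishes on separators, (5) equals $u(1-\max(y_s,\dots,y_t))$. Use a pair with $u\neq0$. □

The next proof hides all solutions of a subset sum instance, except the desired ones, behind two extra points. Bökler et al. (2017) introduced this device for shortest paths.

**Theorem 2** *Let $\mathbf D\subseteq\mathbf D_{\rm PYR}$ be regular. If $\mathbf D$ lies in $\mathbf D_{\rm ASC}$, $\mathbf D_{\rm ASC}^T$ or $\mathbf D_{\rm SUP}$, then every instance of $p$-$\Sigma$ TSP on $\mathbf D$ has one nondominated point. Otherwise $\mathbf D$ is hard, and it is NP-hard to distinguish instances of 2-$\Sigma$ TSP on $\mathbf D$ with two nondominated points from those with three. In that case no output-polynomial algorithm lists the nondominated points unless P = NP.*

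*Proof* In the first case, the list of Theorem 1 has one tour. In the second case, Lemmas 1 and 2 show that $\mathbf D$ is hard. We construct a face with functions $x=(x_1,\dots,x_m)$, $\alpha$ and $\beta$, all available with both signs, such that $(x,\alpha,\beta)$ has range
$$\{(x,0,0):x\in\{0,1\}^m\}\ \cup\ \{(0,1,0),\,(0,0,1)\}.$$

If $\varepsilon=1$, take $N=m+2$ and minimize
$$\max(y_1,\dots,y_{m+1})-y_{m+1}+\max(y_{m+1},y_{m+2})-y_{m+2}.$$
This imposes $y_t\le y_{m+1}\le y_{m+2}$ for $t\le m$. Put $x_t=y_t$, $\alpha=y_{m+2}-y_{m+1}$ and $\beta=1-y_{m+2}$.

If $\varepsilon=-1$, take $N=4m$. For $s\le N-3$, the function
$$y_s+\dots+y_{s+3}-2\max(y_s,\dots,y_{s+3})$$
is available. It is smallest exactly when $y_s+\dots+y_{s+3}=1$. Minimize the sum of these functions over all $s\not\equiv3\pmod 4$. The minimizers are the vectors in which each block $y_{4t-3},\dots,y_{4t}$ contains exactly one $1$, all first entries of blocks agree, and all last entries agree. Put $x_t=y_{4t-2}$, $\alpha=y_1$ and $\beta=y_4$.

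Now take a subset sum instance with $0<T<W=\sum a_t$. By fact 3 we can use the objectives
$$\sum a_tx_t-\alpha+(T+1)\beta,\qquad -\sum a_tx_t+(1-T)\alpha-(W+1)\beta .$$
The face gives the points $(-1,1-T)$ and $(T+1,-W-1)$, and a point $(s,-s)$ for every subset sum $s$. The first two points are nondominated. The first dominates $(s,-s)$ exactly when $s<T$, and the second exactly when $s>T$. So there are three nondominated points if $T$ is a subset sum, and two otherwise. An output-polynomial algorithm would run in polynomial time on these instances. □

The symmetric Demidenko and Van der Veen matrices include all symmetric matrices with $A\le B$ and with $A\le C$, respectively, for $i<j<k<l$.

**Corollary 1** *The hardness conclusions of Theorem 2 hold for Monge matrices and for symmetric matrices that are both Demidenko and Van der Veen. Hence they hold for every class that contains one of these two classes.*

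*Proof* The Monge matrices form a regular class. So do the symmetric matrices with $A\le B$ and $A\le C$ for all $i\le j\le k\le l$. Both classes lie in $\mathbf D_{\rm PYR}$ (Gilmore et al. 1985; Van der Veen 1994), and both contain $g_0$ from Remark 1. The first contains matrices with asymmetric density. The second contains the $4\times4$ matrix $e[i,j]=[\,|i-j|\ge2\,]$, which has $B>C$ at $(1,2,3,4)$. So neither lies in $\mathbf D_{\rm ASC}$, $\mathbf D_{\rm ASC}^T$ or $\mathbf D_{\rm SUP}$. □

This answers the enumeration question of Özpeynirci and Köksalan (2010). Their pseudo-polynomial algorithm shows that large numbers are needed in these reductions, unless P = NP.

## 5 The biobjective TSP on all regular classes

Throughout this section $\mathbf D$ is regular. We distinguish cases by the signs of the round trips.

**Lemma 3** *Suppose that some round trip is positive and that, for some $k$, no tour is optimal for all matrices in $\mathbf D_k$. Then $\mathbf D$ has switches.*

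*Proof* Choose $g\in\mathbf D_k$ whose set $F$ of optimal tours is minimal under inclusion. By fact 2, every matrix in $\mathbf D_k$ is constant on $F$. So there is $g'\in\mathbf D_k$ for which no tour in $F$ is optimal.

Let $\lambda>0$ be the largest value for which the tours in $F$ are optimal for $g+\lambda g'$. Let $F'$ be the set of all optimal tours at this value. Then $g'$ is not constant on $F'$, and $g=\text{const}-\lambda g'$ there.

Between nodes $1$ and $n$, place $m$ consecutive windows of $k-2$ nodes, and define $f_t$ as in Lemma 2. Pass to the face on which $X_a=1$ at all gaps that bound a window. A tour in this face goes from $1$ to $n$ through the windows in increasing order, visiting a list $P_t$ of nodes of window $t$. It returns in decreasing order, visiting a list $Q_t$ of the remaining ones. These lists are otherwise arbitrary and may be empty.

Thus the tours $\varphi_t=(1,f_t(P_t),k,f_t(Q_t))$ on $k$ nodes can be chosen independently. Moreover, $d^{f_t}(\varphi)=d(\varphi_t)$ for every $d\in\mathbf D_k$. Minimize $\sum_t(g+\lambda g')(\varphi_t)$, which restricts each $\varphi_t$ to $F'$.

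Let $x_t=q\,(g'(\varphi_t)-\min_{F'}g')$, where $q$ is a common denominator of the entries of $g'$. Then $x_t$ is available through $g'$, and $-x_t$ through $g$. Take $\theta$ and $c$ to be the smallest and largest positive values of $x_t$. □

**Lemma 4** *If all round trips are zero and $\mathbf D\not\subseteq\mathbf D_{\rm SUP}$, then $\mathbf D$ has switches.*

*Proof* As in Lemma 2, $K_3$ contains a pair $(u,-u)$ with $u\ne0$. After transposing if necessary, all functions $-(U_{ab}-V_{ab})$ are available.

Gaps $a<b$ divide the nodes into consecutive blocks $L,I,R$. The number $U_{ab}-V_{ab}$ is the net flow of the tour from $L$ to $R$. By flow conservation, it is also the net flow from $R$ to $I$ and from $I$ to $L$.

Take $|L|=3m$ and $|I|=|R|=2m$, and maximize this flow. The maximum is $2m$. It is attained exactly by the tours that consist of $2m$ paths covering $L$, each followed by one node of $R$ and then one node of $I$.

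For $m<i\le3m$, put
$$w_i=U_{i-1,i}-V_{i-1,i}=[\varphi^{-1}(i)>i]-[\varphi(i)>i].$$
The smallest node of each path has two larger neighbors. At least $m$ of these $2m$ nodes exceed $m$, so at least $m$ of the $w_i$ vanish. Hence $\sum w_i\le m$, and equality forces all $w_i\in\{0,1\}$.

The indicator of any $m$-element subset of $\{m+1,\dots,3m\}$ occurs as $w$. To obtain it, match the subset with $1,\dots,m$ to form descending paths of two nodes, and let each remaining node of $L$ be a path.

Pass to the face on which $\sum w_i=m$. There $-w_i$ is available, and so is $w_i=m-\sum_{j\ne i}w_j$. Take $x_t=w_{m+t}$ for $t\le m$. □

**Lemma 5** *Suppose that some round trip is negative. Then $\mathbf D$ has switches, or $K$ lies in one of the six rays through $\pm(1,1)$, $\pm(1,0)$ and $\pm(0,1)$.*

*Proof* Let $n=2h$, and pass to the face $X_h=h$. Its tours have arcs $i\to h+\sigma(i)$ and $h+\tau(i)\to i$ for $i\le h$. Here $\sigma$ and $\tau$ are any permutations of $\{1,\dots,h\}$ such that $\tau^{-1}\sigma$ is a single cycle. For a permutation $\pi$, put
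$$N_\pi(a,b)=|\{i\le a:\pi(i)>b\}|.$$

Let $(u,v)\in K$ and $1\le a,b<h$. Spread a corresponding $4\times4$ matrix over gaps $a,h,h+b$. On our face, all terms of (1) are constant except those with $U_{a,h+b}$ and $V_{a,h+b}$. Hence
$$uN_\sigma(a,b)+vN_\tau(a,b)\tag{6}$$
is available.

Two relabelings preserve the cycle condition. Exchanging $\sigma$ and $\tau$ exchanges $u$ and $v$. Let $\rho(i)=h+1-i$. Replacing $(\sigma,\tau)$ by $(\rho\sigma,\rho\tau)$ changes the signs of both $u$ and $v$, because $N_{\rho\pi}(a,b)=a-N_\pi(a,h-b)$.

*Case 1: some pair has $uv>0$ and $u\ne v$.* Relabel so that $0<u<v$, and take $h=m+2$. We have $N_\sigma(a,a)+N_\tau(a,a)\ge1$, since otherwise $\tau^{-1}\sigma$ preserves $\{1,\dots,a\}$. Minimizing the sum of (6) over $a=b$ therefore imposes $N_\sigma(a,a)=1$ and $N_\tau(a,a)=0$. So $\tau$ is the identity and $\sigma$ is an arbitrary pyramidal tour on $h$ nodes.

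Define $z$ for $\sigma$ as in Lemma 2. Then $N_\sigma(t,t+1)=1-z_{t+1}$ and $N_\sigma(t+1,t)=1+z_{t+1}$. Take $x_t=z_{t+1}$.

*Case 2: some pair has $uv<0$.* Relabel so that $u>0>v$, and take $h=2m+1$. Always
$$N_\sigma(a,h-a)\ge\max(0,2a-h),\qquad N_\tau(a,h-a)\le a .\tag{7}$$
Equality in all the second bounds means $\tau=\rho$. In that case, for $t\le m$,
$$N_\sigma(t,t)+N_\sigma(h-t,h-t)\ge1,\tag{8}$$
since otherwise $\sigma$ and $\rho$ both preserve $\{t+1,\dots,h-t\}$.

For each $t\le m$, choose $c_t\in\{t,h-t\}$ arbitrarily. Let $\sigma$ be the product of the transpositions $(c_t,c_t+1)$, in any order. The $t$th transposition links the $t$th and the $(t+1)$st of the $m+1$ cycles $\{j,h+1-j\}$ of $\rho$. So $\rho\sigma$ is a single cycle. Also, $N_\sigma(a,a)$ is $1$ at the chosen gaps and $0$ at the others. For each $a$, one of the gaps $a$ and $h-a$ is not chosen, and $\sigma$ preserves the initial segment that ends there. Thus $(\sigma,\rho)$ gives equality throughout (7) and (8).

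Minimizing the sum of (6) over $b=h-a$, and then the sum of (6) over $b=a$, therefore imposes all these equalities. Take $x_t=N_\sigma(t,t)=1-N_\sigma(h-t,h-t)$.

*Case 3: $K$ contains a line.* By Cases 1 and 2, relabeling and scaling, we may assume that (6) is available with both signs for $u=1$ and some $v\in\{0,1\}$. Take $h=2m+1$. For $t\le m$, mixed differences of (6) give both signs of
$$x_t=[\sigma(t)=t]+v\,[\tau(t)=t].$$
These functions are 0/1 valued, since $\sigma(t)\ne\tau(t)$.

To attain a prescribed vector, let $\sigma$ be the product of the transpositions $(t,m+1+t)$ over the $t$ with $x_t=0$. Let $\tau(i)=\sigma(i+1)$, with $i+1$ taken modulo $h$. Then $\tau^{-1}\sigma$ is a single cycle, and $\tau(t)>t$ for $t\le m$.

If none of the three cases applies, the convex cone $K$ contains no line and lies in the union of the lines $u=0$, $v=0$ and $u=v$. It then lies in one of the six rays. □

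**Lemma 6** *Suppose that some round trip is negative and that $K$ is the ray through $(1,1)$. Then $\mathbf D\subseteq-\mathbf D_{\rm KAL}$, or $\mathbf D$ has switches.*

*Proof* Each $d\in\mathbf D$ is equivalent to $-e$, where $e=-(d+d^T)/2$ is symmetric. By (2), it satisfies $B\ge C$. If $\mathbf D\not\subseteq-\mathbf D_{\rm KAL}$, some matrix in $\mathbf D_4$ has an $e$ with $A>B$ at $(1,2,3,4)$.

Take consecutive blocks $L,Z,R$ of $2m$ nodes each. For $t\le m$, form a path from two nodes of $L$, two nodes of $R$, and the $t$th and $(m+t)$th nodes $z,z'$ of $Z$. Use either of the patterns
$$L\,z\,R\,L\,z'\,R\qquad\text{or}\qquad L\,z\,L\,R\,z'\,R .$$
Joining these paths cyclically gives a tour with no edge inside a block.

Maximizing $X_{2m}+X_{4m}$ therefore gives the face of tours with no edge inside $L$ or $R$. Let $\ell$ count the edges between $L$ and $R$. It is available on this face, because $K_3$ contains a positive multiple of $(1,1)$. Counting degrees gives $8m-2\ell$ edges between $Z$ and the other blocks. So $\ell\ge2m$, with equality exactly when no edge lies inside $Z$. Pass to the face $\ell=2m$.

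Let $r_j\in\{0,1,2\}$ be the number of neighbors in $R$ of a node $j\in Z$. For $2m\le a\le4m$, put $P_a=\sum_{2m<j\le a}r_j$. The values $P_{2m}=0$ and $P_{4m}=2m$ are constant.

An intermediate gap $a$ splits $Z$ into $Z_1$ and $Z_2$. Up to constants, the numbers of edges of types $Z_1R$ and $LZ_2$ equal $P_a$, and those of types $LZ_1$ and $Z_2R$ equal $-P_a$. Hence $-X_a=-P_a+\text{const}$. Spreading our $4\times4$ matrix over gaps $2m,a,4m$ gives $(A-B)P_a+\text{const}$.

So all $\pm P_a$, and therefore all $\pm r_j$, are available. Take $x_t=r_{2m+t}$. The tours above attain every vector in $\{0,1\}^m$. □

**Lemma 7** *Suppose that some round trip is negative, that none is positive, and that $K$ is the ray through $(1,0)$. Then $\mathbf D\subseteq\mathbf D_{\rm SHF}$, or $\mathbf D$ has switches.*

*Proof* The density of each $d\in\mathbf D$ vanishes below the diagonal. So $d$ is equivalent to $-e$ for a matrix $e$ that vanishes below the diagonal. The signs of the round trips give $e\ge0$, and (2) gives $B\ge C$.

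If $\mathbf D\not\subseteq\mathbf D_{\rm SHF}$, some matrix in $\mathbf D_3$ has $e[1,2]>e[1,3]$ or $e[2,3]>e[1,3]$. Transposing and reversing the node order exchanges these cases. So assume $\gamma=e[1,2]-e[1,3]>0$.

Let $n=2m+2$. Put $o_i=[\varphi(i)>i]$ and $p_i=[\varphi^{-1}(i)<i]$, so that $p_1=0$. Let $\mathcal G$ be the cone of functions whose negatives are available on the set of all tours. It contains
$$X_a=\sum_{j\le a}(o_j-p_j).$$
By spreading over gaps $i-1$ and $i$, it also contains
$$G_i=e[1,3]\,X_{i-1}+\gamma p_i+e[2,3]\,o_i .$$
For $2\le i\le m+1$, define $H_i\in\mathcal G$ recursively by
$$\gamma H_i=G_i+e[1,3]\sum_{j=2}^{i-1}H_j .$$
By induction, $H_i$ is $p_i$ plus a nonnegative combination of $o_1,\dots,o_i$. Its coefficients have $O(m)$ bits.

Every choice of $p_2,\dots,p_{m+1}$ occurs together with $o_1=\dots=o_{m+1}=1$. Indeed, visit $1,\dots,m+1$ in order, and insert an unused node above $m+1$ before each $i\ge2$ with $p_i=0$. Then visit the remaining nodes.

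The function $X_{m+1}+\sum_iH_i$ is a combination of $o_1,\dots,o_{m+1}$ with positive coefficients. Maximizing it therefore gives the face on which they all equal $1$. On this face,
$$H_i=p_i+\text{const},\qquad X_i+\sum_{j=2}^{i-1}H_j=-p_i+\text{const}.$$
Take $x_t=p_{t+1}$. □

We can now prove the main result.

**Theorem 3** *Let $\mathbf D$ be a regular class. Exactly one of the following holds.*

*(i) $\mathbf D$ lies in one of the nine classes. For every $p$, each instance of $p$-$\Sigma$ TSP on $\mathbf D$ has at most $n/2$ nondominated points, and they can be found in polynomial time.*

*(ii) $\mathbf D$ is hard.*

*Proof* The alternatives exclude each other, and the conclusion in (i) is Theorem 1. Suppose that $\mathbf D$ is not hard. By Lemma 1, it has no switches.

Suppose some round trip is positive. By Lemma 3, for each $n$ some tour is optimal for all of $\mathbf D_n$. This tour minimizes $\sum X_a$, so it is pyramidal. Thus $\mathbf D\subseteq\mathbf D_{\rm PYR}$, and Theorem 2 places $\mathbf D$ in $\mathbf D_{\rm ASC}$, $\mathbf D_{\rm ASC}^T$ or $\mathbf D_{\rm SUP}$.

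If all round trips are zero, Lemma 4 gives $\mathbf D\subseteq\mathbf D_{\rm SUP}$.

In the remaining case, some round trip is negative and none is positive. In particular, all $\Delta(a,a)\le0$. By Lemma 5, $K$ is $\{0\}$ or one of six rays.

- If $K$ is $\{0\}$ or the ray through $(-1,-1)$, then $\mathbf D\subseteq-\mathbf D_{\rm SUP}$.
- The rays through $(-1,0)$ and $(0,-1)$ give $\mathbf D\subseteq\mathbf D_{\rm SPI}$ and $\mathbf D\subseteq\mathbf D_{\rm SPI}^T$, respectively.
- The ray through $(1,1)$ gives $\mathbf D\subseteq-\mathbf D_{\rm KAL}$ by Lemma 6.
- The rays through $(1,0)$ and $(0,1)$ give $\mathbf D\subseteq\mathbf D_{\rm SHF}$ and $\mathbf D\subseteq\mathbf D_{\rm SHF}^T$, respectively, by Lemma 7 and transposition. □

For symmetric matrices, four nodes decide which alternative holds, however many nodes the defining conditions involve.

**Corollary 2** *A regular class of symmetric matrices is hard if and only if $B-A$ or $B-C$ takes both signs on the class. Equivalently, it is hard unless it lies in $\mathbf D_{\rm KAL}$, $\mathbf D_{\rm SUP}$, $-\mathbf D_{\rm KAL}$ or $-\mathbf D_{\rm SUP}$.*

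*Proof* The four ways to fix the two signs give these four classes. We have $\mathbf D_{\rm KAL}\subseteq\mathbf D_{\rm ASC}$ by (4), since the ascending tour attains $\delta_I=2$ for every interval $I$.

Conversely, the three undirected tours on four nodes have lengths $A+C$, $A+B$ and $B+C$, and the first is the ascending tour. So a symmetric member of $\mathbf D_{\rm ASC}$ or $\mathbf D_{\rm ASC}^T$ lies in $\mathbf D_{\rm KAL}$. A symmetric member of a spiral or shift class has a diagonal, nonpositive density, so it lies in $-\mathbf D_{\rm SUP}$. Now apply Theorem 3. □

## 6 Classes without duplication

Convexity and closure under deletion do not suffice for the gap in Theorem 3.

**Theorem 4** *Let $s(n)$ be any integer function with $0\le s(n)\le n/2-1$ for $n\ge4$. There is a class closed under nonnegative combinations and deletion of nodes on which, for all $n\ge4$ and $p\ge2$, the largest number of nondominated points of $p$-$\Sigma$ TSP is exactly $2^{s(n)}+1$.*

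*Proof* For $n\ge4$, choose a set $Z$ of $n-1-s(n)\ge n/2$ gaps such that every node is adjacent to a gap in $Z$. Put $b[i,j]=|Z|$ for $i>j$ and $b[a,a+1]=1$ for $a\in Z$. Let all other entries be zero.

The ascending tour has length $2|Z|$. Every other tour has at least two descending arcs, and so has length at least $2|Z|$. Equality holds exactly when the tour consists of two ascending runs that separate $a$ from $a+1$ for all $a\in Z$.

There are $2^{s(n)}$ unordered bipartitions of the nodes that separate all these pairs. Each gives such a tour, because each part meets both $\{1,2\}$ and $\{n-1,n\}$. Let $F_n$ consist of these tours and the ascending tour. On a proper principal submatrix of $b$, the ascending tour has length below $2|Z|$ and is the unique optimum.

For $n\le3$, let $F_n$ contain only the ascending tour. Let $\mathbf D_n$ consist of the matrices for which

- the ascending tour is optimal on every proper principal submatrix, and
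- no tour outside $F_n$ is shorter than the ascending tour.

This class has the stated closure properties, and an instance has at most $|F_n|$ nondominated points.

Let $E$ have distinct powers of two as its off-diagonal entries. For small rational $\eta>0$, both $b+\eta E$ and $b-\eta E$ lie in $\mathbf D_n$. With these two objectives, the tours in $F_n$ give distinct nondominated points. For $p>2$, repeat an objective. □

## 7 Conclusions

We classified the TSP with several sum objectives on all convex cones of matrices that are closed under deleting and duplicating nodes. Nine maximal classes have at most $n/2$ nondominated points, and every other such class is hard with two objectives. Among those that are pyramidally solvable, output-polynomial enumeration is possible only when a single tour is always optimal, unless P = NP.

Some questions lie beyond our proofs. The enumeration bound of Theorem 2 is proved only for the pyramidal classes covered there and for classes that contain one of them. We also do not determine which hard classes admit pseudo-polynomial algorithms. Finally, $\mathbf D_{\rm ASC}$ is the one class among the nine that we define through its optimal tour. Its symmetric members are Kalmanson matrices, and it would be useful to know how hard it is to recognize the asymmetric ones.
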